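\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\imm}{imm}

\title{A Short Proof that Maximizing Immoralities is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An immorality in a directed acyclic graph (DAG) is a pair of arrows with a
common head and nonadjacent tails. Radhakrishnan, Solus and Uhler stated that it
is NP-hard to find a DAG with a given skeleton and as many immoralities as
possible. We give a short proof by reduction from the vertex cover problem on
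arbitrary graphs. The reduction attaches the same tree of depth two to every
node, and its analysis rests on one inequality. It also shows that the decision
problem is NP-complete, even for planar triangle-free skeletons, and it avoids
a step of the original argument that fails on a tree with nine nodes.
\end{abstract}

\section{INTRODUCTION}

A DAG model encodes conditional independence relations among random variables.
Two features of the DAG determine these relations: its underlying undirected
graph, or \emph{skeleton}, and its \emph{immoralities}, the induced subgraphs
$a\to v\leftarrow b$ (Verma and Pearl, 1992). Radhakrishnan, Solus and Uhler
(2016) therefore sort the Markov equivalence classes on a skeleton $G$ by their
number of immoralities. The largest number that occurs is the \emph{immorality
number} $m(G)$. This note concerns their main theorem, which we prove in
Section~\ref{subsec: proof}.

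\begin{theorem}\label{thm: main}
It is NP-hard to find, for an input graph $G$, a DAG that has skeleton $G$ and
$m(G)$ immoralities.
\end{theorem}

The original argument starts from the hardness of vertex cover on triangle-free
graphs (Poljak, 1974). It relates vertex covers to decompositions into stars,
removes directed cycles by repeated reorientation, and maximizes a quadratic
function over a subset of a simplex. Its conclusion is that, on a triangle-free
skeleton, the heads of the arrows of an optimal DAG form a minimum vertex cover.
Example~\ref{ex: spider} shows that this need not be so.

Two other results on orientations are close to Theorem~\ref{thm: main}.
Cardinal, Fiorini and Joret (2008) reduce a restricted exact cover problem to a
class of orientation problems that includes maximizing the number of pairs of
arrows with a common head. Their gadgets contain triangles, so these pairs are
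not all immoralities. Bal (2026, Section~8) relates maximum cuts to the least
number of directed two-edge paths in an orientation, the relation being exact
for cubic graphs. An orientation of a triangle-free cubic graph with $p$ nodes
and $t$ such paths has $(3p-t)/2$ immoralities, since
$\binom d2=d-d(3-d)/2$ for each indegree $d$. This offers another route to
Theorem~\ref{thm: main}, but one that must still deal with acyclicity and that
leaves the main work to a hardness proof for maximum cut on triangle-free cubic
graphs.

Our proof uses only the NP-completeness of unrestricted vertex cover (Karp,
1972). It needs no bound on degrees, no exclusion of triangles and no
reorientation argument. The idea of reading a vertex cover off the heads of the
arrows is taken from Radhakrishnan et al.\ (2016). Adding leaves to control a
quadratic function of the degrees is also a known device; see Apollonio and
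Seb\H{o} (2009) and Meunier and Onn (2026, Section~5). Our contribution is a
pendant tree that makes every node of the cover cost the same large number of
immoralities.

\section{IMMORALITY NUMBERS AND PENDANT TREES}

All graphs are finite and simple. A \emph{vertex cover} of a graph $H$ is a set
of nodes that meets every edge, and $\tau(H)$ denotes the least size of one. We
reduce from the following NP-complete problem (Karp, 1972).

\begin{problem}
{\bf VERTEX COVER}

\noindent\underline{INPUT}: A graph $H=(V,E)$ with $E\neq\emptyset$, and an
integer $0\le k\le |V|$.

\noindent\underline{PROPERTY}: $\tau(H)\le k$.
\end{problem}

As usual for a search problem, NP-hardness in Theorem~\ref{thm: main} refers to
polynomial time Turing reductions. Our reduction makes a single call, and it
applies equally to the decision version.

\begin{problem}
{\bf IMMORALITIES}

\noindent\underline{INPUT}: A graph $G$ and an integer $t\ge0$.

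\noindent\underline{PROPERTY}: $m(G)\ge t$.
\end{problem}

We first note why the skeleton cannot simply be $H$ itself.

\begin{example}\label{ex: spider}
Let $H$ be the tree with edges $\{c,a_i\}$ and $\{a_i,b_i\}$ for $1\le i\le4$.
If exactly $j$ arrows enter $c$, the largest possible number of immoralities is
$\binom j2+4-j$, which equals $4,3,3,4,6$ for $j=0,\ldots,4$. Every optimal DAG
thus has $j=4$. Its arrows have five distinct heads, namely $c$ and one end of
each edge $\{a_i,b_i\}$. However, $\{a_1,\ldots,a_4\}$ is a vertex cover of
size four.
\end{example}

\subsection{PENDANT TREES}

Fix a graph $H=(V,E)$ with $E\ne\emptyset$, and put $\ell:=|E|^2$. Construct
$G$ from $H$ as follows:
\begin{quote}
Give each $v\in V$ its own $2\ell$ new neighbors, called the \emph{hubs} of
$v$, and give each hub its own $\ell$ new neighbors, called \emph{leaves}.
\end{quote}
Let $T_v$ be the tree formed by $v$, its hubs and their leaves. The graph $G$
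has $|V|(1+2\ell+2\ell^2)$ nodes and can be built in polynomial time.

For a DAG $\G$ with skeleton $G$, let $\imm(\G)$ be its number of immoralities,
and let $C(\G)\subseteq V$ be the set of heads of the edges in $E$. Every edge
has a head, so $C(\G)$ is a vertex cover of $H$. Finally, put
\[
B:=2\ell\binom{\ell+1}{2},\qquad K:=B|V|+2\ell|E|.
\]

\begin{lemma}\label{lem: count}
\leavevmode
\begin{enumerate}[(a)]
\item Every DAG $\G$ with skeleton $G$ satisfies
$\imm(\G)<K-\ell|C(\G)|+\ell$.
\item For every vertex cover $C$ of $H$, some DAG $\G$ with skeleton $G$
satisfies $\imm(\G)\ge K-\ell|C|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider any DAG with skeleton $G$. Call an immorality \emph{old} if both of its
edges belong to $E$, and \emph{new} otherwise. There are at most
$\binom{|E|}2<\ell$ old immoralities. For $v\in V$, let $d_v$ be the number of
edges of $E$ directed into $v$, let $x_v\le2\ell$ be the number of hubs pointing
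to $v$, and let $n_v$ be the number of new immoralities whose head lies in
$T_v$.

A hub of $v$ is adjacent to no other neighbor of $v$, so $v$ is the head of
exactly $d_vx_v+\binom{x_v}2$ new immoralities. A hub is the head of at most
$\binom{\ell+1}2$ immoralities, and of at most
$\binom\ell2=\binom{\ell+1}2-\ell$ if it points to $v$. A leaf is the head of
none. Since $\binom{x_v}2\le x_v(\ell-\frac12)$, we obtain
\begin{equation}\label{eq: key}
n_v\;\le\;B-\ell x_v+d_vx_v+\binom{x_v}2
\;\le\;B+x_v\Bigl(d_v-\frac12\Bigr).
\end{equation}
Equality holds throughout if every leaf points to its hub and
$x_v\in\{0,2\ell\}$.

(a) If $v\notin C(\G)$, then $d_v=0$ and \eqref{eq: key} gives $n_v\le B$. If
$v\in C(\G)$, then $d_v\ge1$ and \eqref{eq: key} gives
$n_v\le B+2\ell d_v-\ell$. As the $d_v$ sum to $|E|$, there are at most
$K-\ell|C(\G)|$ new immoralities. Adding the old ones proves (a).

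(b) List $V$ with the nodes of $C$ last, and direct each edge of $E$ to its
later end. That end lies in $C$, so $\sum_{v\in C}d_v=|E|$. Let every leaf point
to its hub. Let all hubs of $v$ point to $v$ if $v\in C$, and let $v$ point to
all its hubs otherwise. The result is a DAG, because the edges of the trees
$T_v$ lie on no cycle of $G$. Equality holds in \eqref{eq: key} for every $v$,
so the number of new immoralities is
\[
B|V|+\sum_{v\in C}(2\ell d_v-\ell)=K-\ell|C|.\qedhere
\]
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm: main}}\label{subsec: proof}

Given an instance $(H,k)$ of VERTEX COVER, construct $G$, and let $\G^*$ be any
DAG with skeleton $G$ and $m(G)$ immoralities. By Lemma~\ref{lem: count},
\begin{equation}\label{eq: sandwich}
K-\ell\,\tau(H)\;\le\;m(G)\;<\;K-\ell|C(\G^*)|+\ell .
\end{equation}
Hence $|C(\G^*)|<\tau(H)+1$, so the vertex cover $C(\G^*)$ is minimum. Comparing
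its size with $k$ decides the instance. \hfill$\square$

\subsection{THE DECISION PROBLEM}

Radhakrishnan et al.\ (2016, Remark~2.2) leave open whether IMMORALITIES is
NP-complete and whether it is self-reducible. The same construction answers both
questions.

\begin{corollary}\label{cor: decision}
IMMORALITIES is NP-complete. This statement and Theorem~\ref{thm: main} both
remain true for planar triangle-free skeletons.
\end{corollary}

\begin{proof}
A DAG with at least $t$ immoralities is a certificate, so the problem is in NP.
Since $|C(\G^*)|=\tau(H)$ in \eqref{eq: sandwich}, we have $\tau(H)\le k$ if and
only if $m(G)\ge K-\ell k$. This proves the first statement.

VERTEX COVER is NP-complete on planar graphs (Garey, Johnson and Stockmeyer,
1976). Replacing every edge by a path with three edges preserves planarity,
destroys all triangles, and raises $\tau(H)$ by exactly $|E|$ (Poljak, 1974). We
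may therefore take $H$ to be planar and triangle-free, and attaching the trees
$T_v$ preserves both properties.
\end{proof}

\begin{remark}
Whether a partial orientation of $G$ extends to a DAG with at least $t$
immoralities is a question in NP. By Corollary~\ref{cor: decision}, an oracle
for IMMORALITIES can answer it. With such an oracle one can find $m(G)$ and then
orient the edges of an optimal DAG one at a time, so IMMORALITIES is
self-reducible.
\end{remark}

\section{DISCUSSION}

Maximizing immoralities favors large indegrees, and Example~\ref{ex: spider}
shows that this differs from favoring few nodes of positive indegree. The
pendant trees make the two goals agree. With its best orientation, $T_v$
contributes $B+\ell\max\{0,\,2d_v-1\}$ new immoralities. The terms linear in
$d_v$ add up to a constant, and what remains is a charge of $\ell$ for each node
with $d_v>0$. One such charge outweighs all the immoralities inside $H$, which
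is why these never have to be counted and why triangles in $H$ do no harm.

\subsubsection*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

N.~Apollonio and A.~Seb\H{o}. \emph{Minconvex factors of prescribed size in
graphs}. SIAM Journal on Discrete Mathematics 23.3 (2009): 1297--1310.

H.~S.~Bal. \emph{The antisymmetric line graph}. arXiv:2603.03087 (2026).

J.~Cardinal, S.~Fiorini and G.~Joret. \emph{Minimum entropy orientations}.
Operations Research Letters 36.6 (2008): 680--683.

M.~R.~Garey, D.~S.~Johnson and L.~Stockmeyer. \emph{Some simplified NP-complete
graph problems}. Theoretical Computer Science 1.3 (1976): 237--267.

R.~M.~Karp. \emph{Reducibility among combinatorial problems}. Complexity of
Computer Computations. Plenum Press (1972): 85--103.

F.~Meunier and S.~Onn. \emph{Quadratic degree sequence optimization and the
critical roots of a graph}. arXiv:2608.05827 (2026).

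S.~Poljak. \emph{A note on stable sets and colorings of graphs}. Commentationes
Mathematicae Universitatis Carolinae 15.2 (1974): 307--309.

A.~Radhakrishnan, L.~Solus and C.~Uhler. \emph{Counting Markov equivalence
classes by number of immoralities}. arXiv:1611.07493 (2016).

T.~Verma and J.~Pearl. \emph{An algorithm for deciding if a set of observed
independencies has a causal explanation}. Proceedings of the Eighth Conference
on Uncertainty in Artificial Intelligence (1992): 323--330.

\endgroup
\end{document}
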